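# A Short Proof of the Necessary and Sufficient Condition for Universal Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the characterization of universal reservoirs. A reservoir is universal if every uniformly continuous target can be uniformly approximated by polynomials in the reservoir output. Sugiura, Ariizumi, Asai, and Azuma showed that, for a bounded reservoir, universality is equivalent to the neighborhood separation property and to the existence of a uniformly continuous inverse. We prove their theorem in full generality by a cycle of three direct implications, each a few lines long. The key is to work on the closure of the graph of the reservoir, which is compact however discontinuous the reservoir is. We also shorten the proof that a universal reservoir has a dense set of discontinuities.

**Keywords:** reservoir computing; universal approximation; neighborhood separation property; compactness

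**MSC:** 41A10; 54E45

## 1. Introduction

Reservoir computing (RC) models an input–output system by a fixed dynamical system, the "reservoir," followed by a trainable static function, the "readout" [1,2]. Since the reservoir is never adjusted, a physical device can serve as one [3]. A basic question is which reservoirs are universal, that is, able to approximate every target through the choice of the readout alone.

Maass et al. [2] obtained universality from continuity and the separation of inputs. Sugiura et al. gave two sufficient conditions that allow discontinuous reservoirs: the neighborhood separation property (NSP) [4] and the existence of a uniformly continuous inverse [5]. In [6], they proved that each is equivalent to universality, on any input space with a metric compactification. Roig et al. [7] later carried the NSP criterion over to discrete-time reservoirs, with details in a supplement that we have not consulted. The only proof of the three-way equivalence known to us is that of [6], and we take it as the point of comparison.

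That proof consists of four implications and a lemma. The lemma turns the absence of a uniformly continuous inverse into a pair of Cauchy sequences. It treats injective and non-injective reservoirs separately and extracts three nested subsequences. Three of the four implications are then proved in contrapositive form by following pairs of sequences.

In this paper, we replace this argument by the cycle

$$\text{universality}\ \Rightarrow\ \text{NSP}\ \Rightarrow\ \text{uniformly continuous inverse}\ \Rightarrow\ \text{universality}.$$

For the first arrow, a single readout separates the images of two neighborhoods. For the second, we minimize a positive continuous function on a compact set built from the graph of the reservoir, which gives injectivity and uniform continuity at once. The lemma, its case distinction, its subsequences, and the fourth implication are no longer needed.

The third arrow is proved as in [6], and the use of a distance function as a target also comes from that paper. Passing to the closure of a graph is a standard device in topology. The second arrow is related to Taĭmanov's extension theorem ([8], Theorem 3.2.1), which we do not use.

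Section 2 describes the setting, Section 3 proves the equivalence, and Section 4 treats the discontinuities of universal reservoirs. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $V$, $V^{\mathrm{res}}$ | Inputs of infinite and of finite duration |
| $X$, $\overline X$ | General input space and its compactification |
| $N_\delta(a)$ | Points of $X$ (or $V^{\mathrm{res}}$) at distance less than $\delta$ from $a$ |
| $f$, $f^*$, $p$ | Reservoir, target, and polynomial readout |
| $G$ | Closure of the graph of $f$ |

## 2. Preliminary

We use the setting of [4,6]. Fix a nonempty compact convex set $A\subset\mathbb R^n$ and $K>0$. Let $V$ be the set of $K$-Lipschitz functions from $(-\infty,0]$ to $A$. Write $v^{[t]}$ for the restriction of $v\in V$ to $[-t,0]$, with $v^{[\infty]}=v$, and put

$$V^{\mathrm{res}}=\{v^{[t]}\mid v\in V,\ 0\le t<\infty\},\qquad \overline{V^{\mathrm{res}}}=V^{\mathrm{res}}\cup V.$$

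Let $w:[0,\infty)\to(0,1]$ be non-increasing with limit $0$. Let $\theta:[0,\infty]\to[0,\infty)$ be continuous and strictly increasing. For a function $u$, let $\|u\|_w$ be the supremum of $\|u(\tau)\|\,w(-\tau)$ over its domain, where $\|\cdot\|$ is the Euclidean norm. Define

$$d\big(u^{[s]},v^{[t]}\big)=\big\|u^{[\min\{s,t\}]}-v^{[\min\{s,t\}]}\big\|_w+|\theta(s)-\theta(t)|.\tag{1}$$

As in [6], $w$ and $\theta$ are chosen so that $d$ is a metric on $\overline{V^{\mathrm{res}}}$. A criterion and an example are given in [4]. The next fact, also from [4], serves only to place this input space in the general setting of Section 3. We include a proof for completeness.

**Proposition 1.** *The space $\overline{V^{\mathrm{res}}}$ is compact and contains $V^{\mathrm{res}}$ as a dense subset.*

**Proof of Proposition 1.** By the Arzelà–Ascoli theorem, $V$ is compact under uniform convergence on bounded intervals. Since $A$ is bounded and $w$ tends to $0$, it is also compact under $\|\cdot\|_w$. The distance (1) is at most $\|u-v\|_w+|\theta(s)-\theta(t)|$. Hence $(v,t)\mapsto v^{[t]}$ is a continuous map of the compact space $V\times[0,\infty]$ onto $\overline{V^{\mathrm{res}}}$, and it sends the dense subset $V\times[0,\infty)$ onto $V^{\mathrm{res}}$. $\square$

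A reservoir is a map $f:V^{\mathrm{res}}\to\mathbb R^m$, which need not be continuous. For $v\in\overline{V^{\mathrm{res}}}$, put $N_\delta(v)=\{u\in V^{\mathrm{res}}\mid d(v,u)<\delta\}$. The three properties to be compared are the following.

**Definition 1.** A reservoir $f$ is *universal* if, for every uniformly continuous $f^*:V^{\mathrm{res}}\to\mathbb R$ and every $\varepsilon>0$, some polynomial $p:\mathbb R^m\to\mathbb R$ satisfies $|f^*-p\circ f|<\varepsilon$ throughout $V^{\mathrm{res}}$.

**Condition 1** (NSP)**.** Whenever $u\ne v$ in $\overline{V^{\mathrm{res}}}$, the sets $f(N_\delta(u))$ and $f(N_\delta(v))$ have disjoint closures for some $\delta>0$.

**Condition 2.** The reservoir $f$ has a uniformly continuous left inverse $g:f(V^{\mathrm{res}})\to V^{\mathrm{res}}$.

## 3. Short Proof of the Necessary and Sufficient Condition

The main theorem of [6] reads as follows.

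**Theorem 1** ([6], Theorem 1)**.** *For a bounded reservoir $f:V^{\mathrm{res}}\to\mathbb R^m$, universality, Condition 1, and Condition 2 are equivalent.*

By Proposition 1, this is the case $X=V^{\mathrm{res}}$ of the next theorem.

**Theorem 2** ([6], Theorem 2)**.** *Let $X$ be a dense subset of a compact metric space $(\overline X,d)$, and write $N_\delta(a)=\{x\in X\mid d(a,x)<\delta\}$ for $a\in\overline X$. For a bounded map $f:X\to\mathbb R^m$, the following are equivalent:*

- *(i) Every uniformly continuous $f^*:X\to\mathbb R$ is a uniform limit of functions $p\circ f$, where $p:\mathbb R^m\to\mathbb R$ is a polynomial.*
- *(ii) Whenever $a\ne b$ in $\overline X$, we have $\overline{f(N_\delta(a))}\cap\overline{f(N_\delta(b))}=\emptyset$ for some $\delta>0$.*
- *(iii) Some uniformly continuous $g:f(X)\to X$ satisfies $g\circ f=\mathrm{id}_X$.*

The last implication below uses two textbook facts [9], both of which are also used in [6]. First, a uniformly continuous real function on a subset of $\mathbb R^m$ extends continuously to the closure of that subset. Second, by the Weierstrass theorem, a continuous real function on a compact subset of $\mathbb R^m$ is a uniform limit of polynomials.

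**Proof of Theorem 2.**

*Proof of (i) ⇒ (ii):* Put $\delta=d(a,b)/5$. The target $x\mapsto d(a,x)$ is $1$-Lipschitz, so some polynomial $p$ satisfies

$$|p(f(x))-d(a,x)|<\delta\qquad(x\in X).$$

Then $p<2\delta$ on $f(N_\delta(a))$ and $p>3\delta$ on $f(N_\delta(b))$. The closures of these two images therefore lie in the disjoint closed sets $\{p\le2\delta\}$ and $\{p\ge3\delta\}$.

*Proof of (ii) ⇒ (iii):* Since $f$ is bounded, the set

$$G=\overline{\{(x,f(x))\mid x\in X\}}\subset\overline X\times\mathbb R^m$$

is compact. If $(a,y)\in G$, then $y\in\overline{f(N_\delta(a))}$ for every $\delta>0$, by the definition of closure. Hence, by (ii), points $(a,y),(b,z)\in G$ with $a\ne b$ have $y\ne z$.

Given $\varepsilon>0$, the pairs $((a,y),(b,z))\in G\times G$ with $d(a,b)\ge\varepsilon$ form a compact set. The continuous function $\|y-z\|$ is positive on this set, so it has a lower bound $\eta>0$ there. In particular,

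$$\|f(x)-f(x')\|<\eta\ \Longrightarrow\ d(x,x')<\varepsilon\qquad(x,x'\in X).$$

As $\varepsilon$ is arbitrary, $f$ is injective and its inverse $g:f(X)\to X$ is uniformly continuous.

*Proof of (iii) ⇒ (i):* The function $f^*\circ g$ is uniformly continuous, so it extends continuously to the compact set $\overline{f(X)}$. By the Weierstrass theorem, there are polynomials $p_k\to f^*\circ g$ uniformly on $f(X)$. Then $p_k\circ f\to f^*\circ g\circ f=f^*$ uniformly on $X$. $\square$

This completes the proofs of Theorems 1 and 2. The following remark is optional. It shows that even the two textbook facts can be avoided, by writing the readout down. The construction combines Landau's kernel [10] with a normalized average of Shepard's type [11].

**Remark 1** (explicit readout)**.** Assume (iii) and $X\neq\emptyset$, and fix a uniformly continuous $f^*$ and $\varepsilon>0$. Take $D>\operatorname{diam}f(X)$ and put

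$$\kappa(x,e)=1-\|f(x)-f(e)\|^2/D^2\in(0,1]\qquad(x,e\in X).$$

Since $f^*\circ g$ is uniformly continuous, there is $r\in(0,1)$ such that $\kappa(x,e)>r$ implies $|f^*(x)-f^*(e)|<\varepsilon/2$. Fix $s\in(r,1)$. Since $f(X)$ is totally bounded, there is a finite set $E\subset X$ such that each $x\in X$ has $\kappa(x,e)>s$ for some $e\in E$. In particular, $M=\sup|f^*|$ is finite. For $l\in\mathbb N$, the functions

$$S(x)=\frac1{|E|}\sum_{e\in E}\kappa(x,e)^l,\qquad R(x)=\frac1{|E|}\sum_{e\in E}f^*(e)\,\kappa(x,e)^l$$

are polynomials in $f(x)$, and $s^l/|E|\le S\le1$. The quotient $R(x)/S(x)$ is a weighted mean of the values $f^*(e)$, in which each $e$ with $\kappa(x,e)\le r$ has weight at most $(r/s)^l$. Expanding $1/S$ as a geometric series and truncating gives

$$\Big|f^*-R\sum_{j=0}^{J-1}(1-S)^j\Big|\le\frac\varepsilon2+2M|E|\Big(\frac rs\Big)^l+M\Big(1-\frac{s^l}{|E|}\Big)^J.$$

The approximant on the left is a polynomial in $f(x)$. Choosing first $l$ and then $J$ large makes the right side less than $\varepsilon$.

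## 4. Dense Discontinuities of a Universal Reservoir

The second result of [6], its Theorem 3, states that the discontinuities of a bounded universal reservoir are dense. The proof there embeds a cube by prolonging an input into the past, and then uses the continuous inverse and inductive dimension. We keep the idea of prolonging an input, but need only the injectivity of the reservoir.

In place of dimension theory, we use the Borsuk–Ulam theorem [12]: every continuous map from the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$ to $\mathbb R^m$ takes equal values at some pair $\beta,-\beta$. This is a familiar obstruction to continuous finite-dimensional encodings; see, e.g., [13].

**Theorem 3.** *Suppose that $A$ has more than one point. Then every injective map $f:V^{\mathrm{res}}\to\mathbb R^m$, and in particular every bounded universal reservoir, has a dense set of discontinuities.*

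The assumption on $A$ is implicit in [6] and cannot be dropped. If $A$ is a single point, then $v^{[t]}\mapsto\theta(t)$ is a bounded isometry, so it is both continuous and universal.

**Proof of Theorem 3.** Suppose that $f$ is continuous on $N_\delta(v)$, where $v\in V^{\mathrm{res}}$ has domain $[-t,0]$. Choose $a\in A\setminus\{v(-t)\}$ and $T>0$ with $\theta(t+T)-\theta(t)<\delta$. For $\beta\in\mathbb S^m$, extend $v$ to a function $v_\beta$ on $[-t-T,0]$ by

$$v_\beta(-t-s)=v(-t)+c\,\big(a-v(-t)\big)\sum_{j=1}^{m+1}(1+\beta_j)s^j\qquad(0\le s\le T).$$

The sum is nonnegative and vanishes at $s=0$. Both it and its derivative in $s$ are bounded uniformly in $\beta$ and $s$. Hence, for one sufficiently small $c>0$, every $v_\beta$ is $K$-Lipschitz and takes values in the convex set $A$. Continuing $v_\beta$ by a constant shows that $v_\beta\in V^{\mathrm{res}}$, and (1) gives $d(v,v_\beta)=\theta(t+T)-\theta(t)<\delta$.

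The map $\beta\mapsto v_\beta$ is continuous in the supremum norm, and hence in $d$. The Borsuk–Ulam theorem now gives $\beta$ with $f(v_\beta)=f(v_{-\beta})$. But $v_\beta\ne v_{-\beta}$, because distinct polynomials differ on $[0,T]$. This contradicts the injectivity of $f$. A bounded universal reservoir is injective by Theorem 1. $\square$

## 5. Conclusions

We proved the equivalence of universality, the NSP, and the existence of a uniformly continuous inverse under the hypotheses of [6], using three direct implications. The proof also explains the role of the NSP: the reservoir output still determines the input after the graph of the reservoir has been closed. Compactness then makes this dependence uniformly continuous. The density of discontinuities is a separate matter, as it already follows from injectivity.
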